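# Cascade source inference in networks: a dichotomy in the infectious period

Claude

*Autonomous unpublished manuscript*

## Abstract

When a cascade has ended, the set of nodes it infected is often the only evidence about its source. Under the Independent Cascade (IC) model, the likelihood of each candidate source can now be approximated in polynomial time. The IC model is the susceptible-infected-recovered (SIR) model with a constant infectious period. In this paper, it is shown to be the only SIR model with this property, unless NP = RP. First, for every non-constant distribution of the period and every $\delta>0$, finding a source whose likelihood is within a factor $2^{n^{1-\delta}}$ of the maximum is proven NP-hard, even on weighted undirected networks with $n$ nodes and maximum degree four. For exponential and gamma periods, the same holds on undirected networks of unrestricted degree with equal weights. Then, hardness is proven for snapshots generated by the model itself, provided that the period has finite positive variance and that learning parity with noise is hard for circuits of quasi-polynomial size. Under these conditions, there are directed networks with a constant number of suspects in which a large cascade occurs with constant probability, maximum likelihood identifies the source of 99% of the large cascades, and no polynomial-time algorithm identifies more than 1%.

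**Keywords:** Source inference; SIR model; Independent Cascade model; Hardness of approximation

## Introduction

An outbreak or a rumor is often investigated only after it is over. The investigator knows the network and the nodes that were reached, but not the order in which they were reached. The best guess for the source is then the node of maximum likelihood. Whether this node can be found efficiently in a general network, at least approximately, is the basic computational question of source inference.

The subject begins with Shah and Zaman [1], who compute the maximum likelihood source of a susceptible-infected process on a regular tree. Much of the later work uses the susceptible-infected-recovered (SIR) model. Zhu and Ying [2] replace the likelihood by the probability of the best sample path. References [3] and [4] approximate it by message passing, and reference [5] by simulation. A recent survey is [6]. None of these methods is known to approximate the likelihood in polynomial time on general networks.

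The picture is clearer for the Independent Cascade (IC) model [7]. Zhai, Wu, and Xu [8] prove that exact source inference is #P-hard. They also express the likelihood through random subgraphs in which one node reaches all infected nodes, and they sample these subgraphs by a Markov chain, without a bound on its running time. For a finished cascade, their expression is a network reliability. Guo and Jerrum [9] approximate this reliability in polynomial time for symmetric networks, Feng, Fu, and Guo [10] treat the two-terminal case, and Chen and Liu [11] treat all directed networks. Hence, approximate source inference from a finished IC cascade is tractable.

It is natural to expect the same for SIR, because the IC model is just the SIR model in which all nodes stay infectious equally long. When the infectious period is random, however, transmissions from one node become dependent [12, 13]. As an example, suppose that Alice infected Bob. Then she was probably ill for a long time, which makes her a better explanation for the infection of Carol. If instead Bob infected Alice, the better explanation is Bob. The direction in which the infection crossed one edge thus affects the weight of explanations on other edges.

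Earlier hardness results do not tell whether this dependence matters. Those in [8] and [14] concern exact computation with a constant period. Lappas et al. [15] choose several sources under an objective other than likelihood. Qiu et al. [16] prove that the probability of an SIR snapshot is NP-hard to approximate, but their snapshot is taken at a prescribed time and their initial state is drawn from a general distribution. To our knowledge, the approximability of a single source of a finished SIR cascade has not been determined for any random period.

In this paper, we determine it for all of them. Any randomness in the period, however small, makes the most likely source NP-hard to approximate within an almost exponential factor. This holds on weighted undirected networks of degree four, where the problem is trivial under the IC model. Since a worst-case snapshot may never occur in practice, we also study snapshots drawn from the model. For periods of finite positive variance and under a cryptographic assumption, we construct directed networks in which a typical large cascade singles out its source among a set of suspects, yet no efficient algorithm can find it.

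## Problem formulation

### Propagation model

A network is a directed graph $G(V,E)$ with $n$ nodes and rational weights $w_{u,v}\in(0,1]$. It is *undirected* if every arc has a reverse arc of the same weight. We fix a probability distribution $\mu$ on $(0,\infty)$, which is not part of the input. Each node $u$ independently draws an infectious period $I_u$ from $\mu$. Once infected, $u$ transmits along $(u,v)$ at rate $-\ln(1-w_{u,v})$ for time $I_u$ and then recovers permanently.

The final infected set has a standard static description [12, 13]. Given the periods, declare the arcs *live* independently, with

$$\Pr\big((u,v)\text{ is live}\mid I_u\big)=1-(1-w_{u,v})^{I_u}. \tag{1}$$

A cascade started at $s$ infects exactly the set $\mathcal R(s)$ of nodes reachable from $s$ by live arcs.

Exponential periods give the Markovian SIR model, and geometric periods give the discrete-time SIR model. A constant period, which we take as the unit of time, gives the IC model.

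### Source inference problem

The input is a network and the *snapshot* $A\subseteq V$ of all nodes ever infected. The likelihood of a node $s$ is

$$L(s)=\Pr(\mathcal R(s)=A). \tag{2}$$

We call $s$ an *$r$-approximate source* if $L(s)\ge \max_v L(v)/r$. The constant case follows from known results.

**Proposition 1.** *Under the IC model, $L(s)$ has a fully polynomial randomized approximation scheme (FPRAS) on all networks. On undirected networks, all nodes of $A$ have the same likelihood.*

*Proof.* As in [8], for $s\in A$ the likelihood is the product of $1-w_{u,v}$ over the arcs leaving $A$, times the probability that $s$ reaches every node in the subgraph induced by $A$. Chen and Liu [11, Appendix C.4] give an FPRAS for the probability that a root reaches all nodes when arcs are kept independently with rational probabilities.

In an undirected network, a cascade tests each edge in at most one direction. Thus $L(s)$ is the probability that $A$ is a cluster of bond percolation, which does not depend on $s\in A$. □

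The following theorem covers all remaining distributions.

**Theorem 1.** *Let $\mu$ be non-constant and let $0<\delta<1$. Finding a $2^{n^{1-\delta}}$-approximate source is NP-hard in each of the following cases:*

*(a) on undirected networks of maximum degree four with all weights at least $n^{-\delta}$;*

*(b) if $\mu$ is a gamma distribution, in particular an exponential one, on undirected networks in which all weights equal any fixed rational $w\in(0,1)$.*

**Corollary 1.** *In both cases, unless NP = RP, no randomized polynomial-time algorithm estimates $L(s)$ within a factor $2^{n^{1-\delta}}$, or samples the posterior of a uniformly chosen source within total variation distance $1/3$.*

*Proof.* Taking the node with the largest estimate gives a $2^{2n^{1-\delta}}$-approximate source, so Theorem 1 applies with $\delta/2$. A sample from the posterior is a $2^{n^{1-\delta}}$-approximate source except with probability $n2^{-n^{1-\delta}}$. Either algorithm would put NP in BPP, which implies NP = RP. □

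For typical snapshots, we use the hardness of learning parity with noise (LPN).

**Assumption 1.** *There is a constant $\eta\in(0,1/2)$ with the following property. Let $H\in\mathbb F_2^{N^2\times N}$ and $x\in\mathbb F_2^N$ be uniform, and let $e$ have independent Bernoulli($\eta$) entries. Every family of circuits of size $2^{(\log N)^{O(1)}}$ has advantage $o(1)$ in distinguishing $(H,Hx+e)$ from $(H,y)$ with $y$ uniform.*

For comparison, the algorithm of Blum, Kalai, and Wasserman [17] takes time $2^{O(N/\log N)}$ and uses as many samples. As in [18], the source is now known to belong to a set of suspects. Call a cascade *large* if it infects more than half of the nodes.

**Theorem 2.** *Let $\mu$ have finite positive variance, let $\delta>0$, and suppose that Assumption 1 holds. There are constants $q$ and $\rho>0$ and a sequence of random directed networks $G_N$, each with $q$ suspects and all weights at least $1/n$, such that the following hold when the source is a uniformly random suspect.*

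1. *Whichever suspect is the source, the cascade is large with probability $\rho$.*
2. *Given that it is large, the suspect of maximum likelihood is the source with probability at least $1-\delta$, for all large $N$.*
3. *Given that it is large, any randomized polynomial-time algorithm that sees the network, the suspects, and the snapshot outputs the source with probability at most $\delta$, for all large $N$.*

Maximum likelihood is also optimal on the remaining cascades. Every efficient algorithm therefore falls short of the optimal overall success probability by at least the constant $\rho(1-2\delta)$. Under the IC model, Proposition 1 makes this shortfall smaller than any inverse polynomial.

The next two sections give the constructions. The proofs are completed in Appendices 1 and 2.

## Source inference on worst-case snapshots

### Basic construction

A *formula* is a list of constraints on Boolean variables. One constraint is $x_1=1$. Each of the others has the form $\mathrm{NAE}(\ell_1,\ell_2,\ell_3)$ and requires that three literals, possibly repeated, are not all equal. A formula is *connected* if its variable-constraint incidence graph is connected. We start from a standard type of "another solution" problem [19].

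**Lemma 1.** *Given a connected formula satisfied by the all-ones assignment, it is NP-hard to decide whether it has another solution.*

*Proof.* It is NP-hard to decide whether a circuit $\Gamma(y)$ with $\Gamma(1,\dots,1)=0$ is satisfiable. Write $\Gamma(y)\vee\bigwedge_i y_i$ with AND and NOT gates. Take a variable for each input and each AND gate, and a new variable $x_1$ constrained to be 1. A gate $g=a\wedge b$ is then expressed exactly by

$$\mathrm{NAE}(a,\bar g,\bar x_1),\qquad \mathrm{NAE}(b,\bar g,\bar x_1),\qquad \mathrm{NAE}(a,b,\bar g).$$

For the output literal $o$, add $\mathrm{NAE}(o,o,\bar x_1)$. The formula is connected, and its solutions correspond bijectively to the accepted inputs. Negate variables so that the solution given by $y=(1,\dots,1)$ becomes all-ones. □

Let $\Phi$ be such a formula. Our network is assembled from *units* of two kinds. A *cell* is a small graph with two distinguished nodes, its left and right *ports*. A *sensor* is a single node, which is its own port. Undirected edges between ports of different units are called *links*. The units are grouped into *modules*, and a *round* contains one module for each constraint.

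- The module of $x_1=1$ has one cell of the variable $x_1$ and one sensor linked to the right port of that cell.
- The module of $\mathrm{NAE}(\ell_1,\ell_2,\ell_3)$ has two sensors and, for each $i$, a pair of cells of the variable of $\ell_i$. The first cell is linked to the first sensor and the second cell to the second sensor. If $\ell_i$ is positive, the first cell uses its right port for this link and the second its left port. If $\ell_i$ is negated, the ports are exchanged.

Let $h$ be the number of units in a round, and take $K$ rounds. For each variable, arrange its cells in a row, round by round, with paired cells consecutive. Link the right port of each cell to the left port of the next. We call this row a *strand*. Since $\Phi$ is connected, the units of each round form a connected graph.

Finally, extend the strand of $x_1$ to the right by $K'$ cells, where $5\le K'\le K$. Each of them has its own sensor linked to its left port, and the two form a module. These $K'$ modules are the *tail*. There are at most $2Kh$ units in total.

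The snapshot $A$ consists of all nodes of all units. The network will also contain pendant nodes outside $A$, which we call *healthy*.

The direction of the infection along a strand will encode a truth value, with right meaning 1. The sensors reward assignments that satisfy $\Phi$, and the tail rewards a source at the far right. From the far right, however, some strand must run to the left, so the all-ones solution is unavailable.

### Cells and sensors

Let $\varepsilon$ be small, with $1/\varepsilon$ an integer. The units depend on the case of Theorem 1.

In case (a), a cell consists of its two ports, joined by an edge of weight 1. Every port, including every sensor, has one healthy neighbor attached with weight $1/2$. Links along strands have weight $\varepsilon$, and links to sensors have weight $\varepsilon^2$. The maximum degree is four. We put $\varepsilon'=\varepsilon^2$.

In case (b), all weights are $w$. A cell is a cycle of length four whose ports are opposite nodes. Each port of a cell has $1/\varepsilon$ healthy neighbors, and each sensor has $1/\varepsilon^2$. We put $\varepsilon'=\varepsilon$.

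We assign a *cost* to each of the two arcs of a link. A *strand arc* goes from a cell to a cell and costs $\varepsilon$. A *feeding arc* goes from a cell to a sensor and costs $\varepsilon'$. A *leak* goes from a sensor to a cell and costs $\varepsilon^2$. For a set $Y$ of such arcs, $c(Y)$ is the product of their costs.

Let $U$ be a unit, $X$ a nonempty set of its ports, and $Y$ a set of link arcs leaving $U$. Define $P_U(X,Y)$ as the probability that

- no arc from $U$ to a healthy node is live;
- the live link arcs leaving $U$ are exactly those in $Y$; and
- every node of $U$ is reachable from $X$ by live arcs inside $U$.

These events involve only periods and outgoing arcs of nodes of $U$, so they are independent for different units.

**Lemma 2.** *There are constants $C\ge1$, $\alpha>0$, and $\kappa>1$ such that, for all small $\varepsilon$, we can write*

$$P_U(X,Y)=Z_U\,c(Y)\,f_U(X,Y),\qquad Z_U\ge\varepsilon^{C},\qquad 1/C\le f_U(X,Y)\le C, \tag{3}$$

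*where $Z_U$ does not depend on $X$ or $Y$. Moreover, up to factors $1+O(\varepsilon)$:*

1. *A sensor with $Y=\varnothing$ has $f_U=1$.*
2. *Let $U$ be a cell, let $X$ be one port (the entry), and let the only strand arc in $Y$ be the one leaving the other port (the exit). Then $f_U=1$ if $Y$ has no feeding arc, $f_U=\alpha$ if it has one leaving the entry, and $f_U=\alpha\kappa$ if it has one leaving the exit.*

*Proof.* In case (a), let $m_j=\mathbb E[I^j2^{-I}]$, which is finite and positive for every $j\ge0$. For $w\le\varepsilon$, the probability (1) is $wI+O(w^2(I+I^2))$. Hence a port spares its healthy neighbor and has a prescribed set $Y'$ of live link arcs with probability $c(Y')(m_{|Y'|}+O(\varepsilon))$. Take $Z_U=m_0$ for sensors and $Z_U=m_0m_1$ for cells. The claims hold with

$$\alpha=m_1/m_0,\qquad \kappa=m_0m_2/m_1^2 .$$

By the Cauchy–Schwarz inequality, $\kappa>1$, because $I$ is not constant.

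In case (b), let $\mu$ have shape $\nu$ and rate $\gamma$, and let $\beta=-\ln(1-w)$. A node with $d$ healthy neighbors spares all of them with probability $\zeta_d=(\gamma/(\gamma+d\beta))^\nu$. Given this event, $\beta I=J/(d+\gamma/\beta)$, where $J$ has the gamma distribution with shape $\nu$ and rate 1. Each other arc leaving a port of a cell is then live with probability $\varepsilon J+O(\varepsilon^2(J+J^2))$. The same holds for sensors with $\varepsilon^2$ in place of $\varepsilon$, which proves their claims with $Z_U=\zeta_{1/\varepsilon^2}$.

Now consider a cell whose ports have variables $J$ and $J'$. Each of its two middle nodes needs a live arc from a port. Configurations with more than two such arcs contribute only a relative error $O(\varepsilon)$ after taking expectations. If $X$ contains both ports, the leading term for reaching the whole cell is therefore $\varepsilon^2(J+J')^2$.

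Suppose that $X$ is the port with variable $J$. A middle node transmits to the other port with probability $p=\mathbb E[1-e^{-\beta I}]>0$. Either the entry infects both middle nodes and at least one of them transmits, or the infection goes around the cycle in one of two directions. The leading term is

$$\varepsilon^2\big((2p-p^2)J^2+2pJJ'\big).$$

Each arc of $Y$ contributes a further factor $\varepsilon J$ or $\varepsilon J'$. Put $Q=pJJ'((2-p)J+2J')$. The claims hold with

$$Z_U=\zeta_{1/\varepsilon}^2\,\varepsilon^2\,\mathbb EQ,\qquad \alpha=\frac{\mathbb E[QJ]}{\mathbb EQ},\qquad \kappa=\frac{\mathbb E[QJ']}{\mathbb E[QJ]} .$$

Finally, $\kappa>1$ because $\mathbb E[QJ']-\mathbb E[QJ]=p^2\big(\mathbb EJ\,\mathbb EJ^3-(\mathbb EJ^2)^2\big)>0$. □

Suppose that each cell of a module has a direction, from entry to exit, and that paired cells agree. Each sensor can be infected by any of its cells. Accordingly, the *value* of a sensor is the sum over its links of $\alpha\kappa$ for a link at an exit and $\alpha$ for a link at an entry. The value of a module is the product of the values of its sensors.

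An NAE module with $j$ true literals has value

$$\alpha^2\big(3+j(\kappa-1)\big)\big(3+(3-j)(\kappa-1)\big).$$

The ratio between its value for $j\in\{1,2\}$ and its value for $j\in\{0,3\}$ is

$$\theta=1+\frac{2(\kappa-1)^2}{9\kappa},\qquad 1<\theta<\kappa. \tag{4}$$

Call a module *satisfied* if its constraint holds or, in the tail, if its cell points left. A module with one sensor has value $\alpha\kappa$ when satisfied and $\alpha$ otherwise. Thus every module $\mathcal M$ has a fixed value $v_{\mathcal M}$ when satisfied, and a value at most $v_{\mathcal M}/\theta$ otherwise.

**Lemma 3.** *There are numbers $W>0$ and $\Xi\ge1$ with $\ln\Xi=O(h\ln(1/\varepsilon)+Kh\varepsilon^{1/4})$ that have the following properties.*

1. *Every $s$ outside the tail has $L(s)\le W\Xi\,\theta^{-K'}$.*
2. *Some $s$ outside the tail has $L(s)\ge W\Xi^{-1}\kappa^{-K'}$.*
3. *If $\Phi$ has no other solution, every $s$ in the tail has $L(s)\le W\Xi\,\theta^{-K}$.*
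4. *If $\Phi$ has another solution, some $s$ in the tail has $L(s)\ge W\Xi^{-1}$.*

The difficulty is that links are undirected, so the infection can pass through a sensor and enter a strand anywhere. Appendix 1 bounds the effect of these leaks and deduces Theorem 1.

## Source inference on typical snapshots

We now have to hide the source using only events that really occur. Define

$$p=\mathbb E[1-2^{-I}]\in(0,1),\qquad \mu^*(dI)=p^{-1}(1-2^{-I})\,\mu(dI).$$

Thus $\mu^*$ is the distribution of the period of a node known to have transmitted along a given arc of weight $1/2$. It has finite variance, and its mean exceeds that of $\mu$ by

$$\Delta=\mathrm{Cov}(I,1-2^{-I})/p>0 .$$

The route taken by an infection is therefore recorded in the periods of the nodes along it. Our network reveals certain sums of these periods and conceals the individual terms.

Let $q$, $\Lambda_0$, and $k_0$ be constants, to be fixed in Appendix 2. Put

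$$M=N^2,\qquad \Lambda=\lceil\log^2N\rceil,\qquad g=10\Lambda,\qquad k=\Lambda^3 .$$

### A sparse linear system

Draw $H\in\mathbb F_2^{M\times(q+N)}$ uniformly. It is the only random part of $G_N$. We split the corresponding noisy equations into short ones by introducing copies and partial sums, a familiar device in local cryptography [20].

The variables are $x_{i,j}$, $y_{i,j}$, $e_j$, and $z_a$, for $1\le i\le q+N$, $1\le j\le M$, and $1\le a\le q$. With the convention $y_{0,j}=0$, the *checks* are the linear forms

$$x_{i,j}+x_{i,j+1}\ \ (j<M),\qquad y_{i,j}+y_{i-1,j}+H_{j,i}x_{i,j}, \tag{5}$$

$$y_{q+N,j}+e_j,\qquad z_a+x_{a,1}. \tag{6}$$

There are $O(N^3)$ checks. Each has at most three variables, and each variable lies in at most three checks.

Write $x_i=x_{i,1}$ and $x=(x_i)$. The map from all the $x_{i,j}$ and $y_{i,j}$ to $x$ and the values of (5) is a bijection. Given $H$ and the values of (5), the values of (6) differ by known offsets from

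$$Hx+e\qquad\text{and}\qquad (z_a+x_a)_{a\le q}. \tag{7}$$

### Mazes

For each variable $v$, we build a layered acyclic multigraph with a start and an end. A *route* from start to end first takes an entry arc, which has a *value* $t\in\{0,1\}$. For each check $c$ containing $v$, the route then spells a string in $\{0,1\}^g$ of parity $t$, one bit per arc.

Four vertices per layer suffice, since only $t$ and the parity of the current string must be stored. Arcs that would finish a string with the wrong parity are omitted. An arc that sets bit $l$ of the string for $c$ to 1 gets the *label* $(c,l)$. Each label appears on at most four arcs.

There is one entry arc of value 1. If $v=z_a$, it gets the label $a$. There is also one entry arc of value 0, except that for $v=e_j$ there are $D=\lceil c_0\Lambda\rceil$ of them. Here $c_0>0$ is a constant with $e^{-1/c_0}<1-2\eta$.

A *maze* for $v$ is obtained by replacing each arc $(u,u')$ with a *corridor*

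$$u\to u_1\to\cdots\to u_k\to u',$$

which inherits any label of that arc. The first arc of a corridor has weight 1 and the other $k$ arcs have weight $1/2$. We also add arcs of weight 1 from the end to every other node of the maze.

A corridor is *open* if all its arcs are live. Corridors are open independently, each with probability $p^k$. A maze is *solved* if all corridors of some route are open. Let $\pi_v$ be the probability of this event. The network contains $\lceil\Lambda_0/\pi_v\rceil$ mazes for $v=z_a$, and $\lceil\Lambda/\pi_v\rceil$ mazes for each other variable $v$.

**Lemma 4.** *Given that a maze is solved, the periods of its corridor nodes are within total variation distance $O(\Lambda p^k)$ of the following distribution. Choose a uniform route, and draw the periods independently, from $\mu^*$ on the corridors of that route and from $\mu$ elsewhere.*

*Proof.* Let $R$ be the number of open routes. Conditioning on being solved gives density $\mathbf 1\{R\ge1\}/\Pr(R\ge1)$. All routes have equal length, so choosing a uniform route and conditioning it to be open gives density $R/\mathbb ER$. This second procedure gives the periods the stated distribution.

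The second density is at most the first wherever $R\le1$. The distance is thus at most the probability of $R\ge2$ under the second procedure. That event requires one of the $O(\Lambda)$ corridors off the chosen route to be open. □

### Suspects and meters

Add a *hub* and $q$ disjoint directed paths leading to it. Path $a$ has $k_0$ nodes besides the hub, all its $k_0$ arcs have weight $1/2$, and its first node is the suspect $s_a$. We treat this path as a corridor with label $a$. The hub has arcs of weight 1 to every node of these paths and to the start of every maze.

The nodes introduced so far form the *core*. Since $\pi_v\ge p^{k(3g+1)}$, their number $B$ is at most $2^{O(\Lambda^4)}$.

A *meter* on a set $S$ of core nodes consists of $B^9$ new nodes without outgoing arcs. Each receives an arc of weight $B^{-2}$ from every node of $S$. The *load* of the meter is $\sum_{u\in S\cap A}I_u$. We use two kinds.

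- For each label and each position $i$, a *shared meter* is placed on the $i$-th nodes of all corridors with that label. Here $i\le k$ for labels $(c,l)$, and $i\le k_0$ for labels $a$.
- Each corridor node $u$ of a maze has a *private meter* on $\{u\}$. The end of that maze has arcs of weight 1 to all nodes of this meter.

Private meters thus expose the periods in unsolved mazes and are completely infected in solved ones.

Finally, double the number of nodes by attaching new sinks to the hub with weight 1. A cascade from a suspect is now large exactly when it reaches the hub. This proves part 1 of Theorem 2 with $\rho=p^{k_0}$. Also $B^9\le n\le B^{O(1)}$, so all weights are at least $1/n$.

The shared meters will reveal how many routes use each label. These counts contain more information than their parities. For this reason each value $t$ was split into $g$ random bits, as in the masking of circuits against probing [21].

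**Lemma 5.** *Let $t_1,\dots,t_r$ be bits, with $r\ge1$. Consider a uniform binary $r\times g$ matrix, conditioned either on each row $i$ having parity $t_i$, or only on the whole matrix having parity $\sum_i t_i$. The two distributions of the vector of integer column sums are within total variation distance $2^{r-g}$.*

*Proof.* For $J\subseteq\{1,\dots,r\}$, let $\chi_J$ be $-1$ raised to the sum of all entries in the rows of $J$. The first conditioning has density $\sum_J(-1)^{\sum_{i\in J}t_i}\chi_J$. The density of the second consists of the two terms in which $J$ is empty or full.

Fix any other $J$. Since $\chi_J$ is a product over independent columns,

$$\sum_{b\in\mathbb N^g}\Big|\mathbb E\big[\chi_J\,\mathbf 1\{\text{column sums}=b\}\big]\Big|=\phi^g,$$

where $\phi$ is the same sum for one column. Choose $i\in J$ and $i'\notin J$. When entries $i$ and $i'$ of a column differ, swapping them preserves the column sum and negates $\chi_J$. These columns cancel, so $\phi\le1/2$. Summing over $J$ completes the proof. □

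## Conclusion

We studied single source inference from finished SIR cascades. With a constant infectious period, the likelihood can be approximated on every network. With any other period, even an almost exponential approximation of the most likely source is NP-hard on weighted undirected networks of degree four. For periods of finite positive variance and under Assumption 1, the difficulty persists for typical cascades on suitable directed networks. Thus, under the stated assumptions, the guarantees available for the IC model cannot be extended by Markov chain Monte Carlo, message passing, or any other efficient method without restricting the network.

The hard networks are specially constructed, and our results do not say that these methods fail on real contact networks. Two cases remain open: Theorem 2 for undirected networks, and Theorem 1(b) for distributions other than gamma.

## Appendix 1

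### Proof of Theorem 1

We first prove Lemma 3. All implicit constants depend only on $\mu$ and, in case (b), on $w$. Put $c_U=\varepsilon$ for cells and $c_U=\varepsilon'$ for sensors, and define

$$W=\prod_U Z_Uc_U\ \prod_{\mathcal M}v_{\mathcal M}.$$

For a set $F$ of link arcs, let $X_U$ be the set of ports at which $F$ enters $U$, and let $Y_U$ be the set of arcs of $F$ leaving $U$.

*Upper bounds.* Nodes outside $A$ have likelihood zero, so let $s$ lie in a unit $U_s$. If $\mathcal R(s)=A$, then the set $F$ of live link arcs is *spanning*, meaning that it contains a path of units from $U_s$ to every unit. In addition, the event defining $P_U(X_U,Y_U)$ occurs for each $U\ne U_s$.

A unit has at most three links, so $Z_{U_s}c(Y_{U_s})\ge\varepsilon^{C+6}$. By independence and (3),

$$L(s)\le\varepsilon^{-C-6}\prod_UZ_U\sum_{F\text{ spanning}}c(F)\prod_{U\ne U_s}f_U(X_U,Y_U). \tag{8}$$

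Call a unit other than $U_s$ *regular* for $F$ in the following cases:

- it is a sensor with exactly one entering arc and no leaving arc;
- it is a cell with exactly one entering arc, which is a strand arc, and exactly one leaving strand arc, which is at the other port.

All other units are *irregular*. In particular, $U_s$ and the end cells of every strand are irregular. A regular cell has a direction, and consecutive regular cells have the same direction.

We show that irregular units make $c(F)$ small. Choose a spanning arborescence $T\subseteq F$ of the units, rooted at $U_s$. Let $\lambda$ be the number of leaks in $T$, and let $\lambda'=|F\setminus T|$. The arc of $T$ entering $U$ costs $c_U$, or $\varepsilon c_U$ if it is a leak. Every arc costs at most $\varepsilon$. Therefore,

$$c(F)\le\varepsilon^{\lambda+\lambda'-2}\prod_Uc_U .$$

A unit that is irregular for $T$ is $U_s$, an endpoint of a leak, or the last cell of a maximal path of strand arcs. Such a path begins at $U_s$ or at the head of a leak, and at most two begin at the same cell. Hence at most $1+2\lambda+2(\lambda+1)$ units are irregular for $T$. At most $2\lambda'$ further units are irregular for $F$.

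Call a module *bad* if it contains a unit irregular for $F$, and *good* otherwise. If there are $b$ bad modules, then $b\le4(\lambda+\lambda')+3$, and so

$$c(F)\le\varepsilon^{b/4-3}\prod_Uc_U. \tag{9}$$

The *skeleton* of $F$ consists of the set of bad modules and all arcs of $F$ except the feeding arcs of good modules. It is determined by the bad modules and the arcs incident to their units. Indeed, good modules contain no leaks, the first cell of each strand is in a bad module, and the state of the left link of a regular cell determines that of its right link. A module has at most eight units. Thus at most $\binom{2Kh}{b}C_1^b$ skeletons have $b$ bad modules, for a constant $C_1$.

Fix a skeleton, and let $u$ be the number of its unsatisfied good modules. It remains to choose one feeding arc for each sensor of a good module. Each cell is linked to just one sensor, so by Lemma 2 the sum over these choices factors into the values of the good modules. Bounding the other factors by (3), we get

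$$\sum_{F\text{ with this skeleton}}\ \prod_{U\ne U_s}f_U\le e^{O(Kh\varepsilon)}\,C_2^b\,\theta^{-u}\prod_{\mathcal M}v_{\mathcal M} \tag{10}$$

for a constant $C_2$. If every spanning $F$ satisfies $u+b\ge K_s$, then (8)–(10) give

$$L(s)\le W\theta^{-K_s}\,\varepsilon^{-C-9}\,e^{O(Kh\varepsilon)}\big(1+C_1C_2\theta\varepsilon^{1/4}\big)^{2Kh}\le W\Xi\,\theta^{-K_s}. \tag{11}$$

Suppose that $s$ is outside the tail. Every tail cell must be entered from the left, so every tail module is bad or unsatisfied. We may take $K_s=K'$, which proves property 1.

Suppose that $s$ is in the tail and that $\Phi$ has no other solution. Round 1 contains a bad module. Consider a round $j\ge2$ without bad modules. In this round, the cells of each variable have a common direction, and these directions define an assignment. Since $F$ is spanning, some strand arc leads from round $j$ to round $j-1$. The assignment is therefore not all-ones, and some module of the round is unsatisfied. We may take $K_s=K$, which proves property 3.

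*Lower bounds.* Let $s$ be a port and let $F$ be a spanning arborescence rooted at $U_s$. Put $X_{U_s}=\{s\}$. If the events defining $P_U(X_U,Y_U)$ occur for all $U$, then $\mathcal R(s)=A$. Different sets $F$ give disjoint events. Hence, for any family of such arborescences,

$$L(s)\ge\prod_UZ_U\sum_Fc(F)\prod_Uf_U(X_U,Y_U). \tag{12}$$

For property 2, put $s$ in round 1 and fix a spanning arborescence of that round. Direct all later strand links, including those of the tail, to the right. Let each remaining sensor choose any one feeding arc. The modules of rounds $2,\dots,K-1$ are good and satisfied. All tail modules but the last are good, with value $v_{\mathcal M}/\kappa$.

For property 4, let $\sigma$ be a solution other than all-ones, and put $s$ in the last cell of the tail. Build $F$ as follows.

1. Direct the tail to the left, into round $K$, and fix a spanning arborescence of that round from the cell entered.
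2. Direct each strand with $\sigma$-value 0 to the left, from round $K$ through round 2.
3. Continue one of these strands into round 1, and fix a spanning arborescence of that round from the cell entered.
4. Direct each strand with $\sigma$-value 1 to the right, from round 1 through round $K-1$.
5. Let each remaining sensor choose any one feeding arc.

The modules of rounds $3,\dots,K-2$ and all tail modules but the last are good and satisfied.

In both families there are at most $2h$ leaks, so $c(F)\ge\varepsilon^{2h}\prod_Uc_U$. Only $O(h)$ units lie outside the listed modules, and each has $f_U\ge1/C$. Summing (12) over the feeding arcs gives $W\kappa^{-K'}$ and $W$, respectively, up to a factor $\exp(O(h\ln(1/\varepsilon)+Kh\varepsilon))$. This proves Lemma 3.

*Choice of parameters.* Fix an integer $a$ with $\theta^a\ge\kappa\theta$, and set

$$\varepsilon=h^{-8},\qquad d=\lceil20/\delta\rceil,\qquad K'=h^d,\qquad K=aK'.$$

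Formulas with bounded $h$ can be solved directly, so assume that $h$ is large. Then $h^d\le n\le h^{d+18}$, and the network is built in polynomial time. In case (a), all weights are at least $h^{-16}\ge n^{-\delta}$. Since $\ln\Xi=O(h\ln h+K/h)=o(K')$ and $(d+18)(1-\delta)<d$, we have

$$\theta^{K'}\Xi^{-2}>2^{n^{1-\delta}}.$$

If $\Phi$ has another solution, properties 1 and 4 show that every $2^{n^{1-\delta}}$-approximate source lies in the tail. If it has none, properties 2 and 3 show that no such source lies in the tail, because $\theta^K\kappa^{-K'}\ge\theta^{K'}$. Theorem 1 now follows from Lemma 1. □

## Appendix 2

### Proof of Theorem 2

Let $s_{a^*}$ be the source, and condition on a large cascade. The index $a^*$ remains uniform. The periods on path $a^*$ are independent with distribution $\mu^*$, and all other periods keep distribution $\mu$. All $q$ paths and all starts of mazes are infected.

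*An ideal experiment.* Let $r_v$ be the number of solved mazes for the variable $v$. It is binomial, with mean in $[\Lambda_0,\Lambda_0+1]$ for $v=z_a$ and in $[\Lambda,\Lambda+1]$ otherwise. By the Chernoff bound, for every $H$, with probability $1-o(1)$ we have

$$r_v\le2\Lambda\ \text{ for all }v,\qquad r_v\ge\Lambda/2\ \text{ for all }v\notin\{z_1,\dots,z_q\}. \tag{13}$$

We draw $H$, then draw the set of solved mazes conditioned on (13), and then let every solved maze choose an independent uniform route as in Lemma 4. This changes the joint distribution of network, source, and snapshot by $o(1)+O(N^3\Lambda^2p^k)=o(1)$ in total variation. We work in this experiment from now on.

Give each variable the sum modulo 2 of the values $t$ chosen by its solved mazes. Given $H$ and $(r_v)$, the variables are independent, and the $x_{i,j}$ and $y_{i,j}$ are uniform. The variable $e_j$ is Bernoulli($\eta_j$), where

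$$1-2\eta_j=\Big(1-\frac2{D+1}\Big)^{r_{e_j}} .$$

By (13) and the choice of $c_0$, for large $N$ we have $\eta\le\eta_j\le\eta'$, with a constant $\eta'<1/2$. The mazes for $e_j$ do not depend on $H$, so $e$ is independent of $H$.

Let $C_{c,l}$ be the number of chosen routes that use the label $(c,l)$. Let $C_a$ be the number that use the label $a$, plus one if $a=a^*$. Then

$$\sum_lC_{c,l}\equiv\text{value of check }c,\qquad C_a\equiv z_a+\mathbf 1\{a=a^*\}\pmod2. \tag{14}$$

Solved mazes and their private meters are completely infected. Consider a shared meter with label $\ell$. Its *net load* is its load minus the contribution of unsolved mazes. The net load is a sum of $R_\ell$ independent periods, of which $C_\ell$ have distribution $\mu^*$ and the others have distribution $\mu$. The number $R_\ell$ is determined by $H$ and $(r_v)$, with $R_{c,l}\le24\Lambda$ and $R_a=r_{z_a}+1$.

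Different shared meters use disjoint sets of nodes. Consequently, *given $H$ and the set of solved mazes, the snapshot depends on the source and the routes only through the counts $C_\ell$.*

*The snapshot determines the source.* We describe a decoder with unlimited running time. Given the periods and the infected core nodes, the nodes of a meter with load $X$ are infected independently with probability $1-(1-B^{-2})^X$, unless it is a private meter of a solved maze.

By Markov's inequality, the periods in the core sum to at most $B^2$ with probability $1-o(1)$. On $[0,B^2]$, the infection probability has slope at least $B^{-2}/4$ as a function of $X$. By Hoeffding's inequality, the infected fraction of a meter is within $B^{-4}/4$ of this probability, except with probability $2e^{-B/8}$. There are at most $2B$ meters. With probability $1-o(1)$, the decoder thus learns all these loads within $B^{-2}$.

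The snapshot shows which mazes are solved. Subtracting the private readings of the unsolved ones gives every net load within $2/B$.

Given the counts, the net loads for label $\ell$ are independent, with mean $R_\ell\,\mathbb EI+C_\ell\Delta$ and variance $O(R_\ell)$. For $\ell=(c,l)$, split the $\Lambda^3$ net loads into $\Lambda$ equal groups. By Chebyshev's inequality, each group average is within $\Delta/3$ of the mean with probability at least $3/4$. The median of the averages then determines $C_{c,l}$, except with probability $e^{-\Omega(\Lambda)}$. This allows a union bound over the $O(N^3\Lambda)$ labels.

For label $a$, the average of the $k_0$ net loads determines $C_a$, except with probability $O((r_{z_a}+1)/k_0)$. The total failure probability so far is $O(q\Lambda_0/k_0)+o(1)$.

By (14), the decoder knows all check values and hence knows (7). The vector $Hx+e$ is at Hamming distance at most $(\eta'+o(1))M$ from $Hx$ with probability $1-o(1)$. For each $x'\ne x$, the vector $H(x+x')+e$ is uniform. Since $M=N^2$, a Chernoff bound and a union bound over $x'$ show that $Hx$ is the unique nearest codeword with probability $1-o(1)$.

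The decoder therefore finds $x$, then every $z_a$, and then $a^*$ from (14). The event that the cascade is large is determined by the snapshot, so maximum likelihood among the suspects is at least as accurate on this event. Its error probability is at most

$$O(q\Lambda_0/k_0)+o(1). \tag{15}$$

*Efficient algorithms cannot find the source.* Condition on $H$, the solved mazes, and their values $t$. The strings spelled by the routes are then independent and uniform subject to their parities. For a check $c$, the vector $(C_{c,l})_l$ consists of the column sums of between $1$ and $6\Lambda$ such strings.

By Lemma 5, we may replace this vector by a sample that depends only on the number of strings and the value of $c$. The total error over all checks is $O(N^32^{-4\Lambda})=o(1)$. Moreover, the values of the checks (5) are uniform and independent of $x$, $e$, the source, and the choices in the mazes for the $z_a$. Thus, up to $o(1)$ in total variation jointly with $a^*$, the snapshot can be simulated from the set of solved mazes and

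$$H,\qquad Hx+e,\qquad (z_a+x_a)_{a\le q},\qquad (C_a)_{a\le q}. \tag{16}$$

This simulation can be carried out by a randomized circuit of size $B^{O(1)}$. Cap the periods of core nodes at $B^2$ and round them to multiples of $B^{-20}$. There are $O(B^{10})$ arcs of weight less than 1, and for each of them (1) is 1-Lipschitz in the period. The resulting error is $o(1)$. The rounded distributions $\mu$ and $\mu^*$, the noise rates, and the numbers of mazes of each type are stored in the circuit to sufficient precision. The solved set and the states of the unsolved mazes are obtained by running all mazes. The circuit gives up if (13) fails.

Now let $\mathcal A$ be a polynomial-time algorithm. We construct a distinguisher for an LPN challenge $(H',y)$.

1. Draw a uniform $M\times q$ matrix $H''$ and a uniform vector $x''=(x_1,\dots,x_q)$, and set $H=(H''\mid H')$.
2. Draw the solved mazes, the index $a^*$, and the values $t$ of the solved mazes for the $z_a$. These determine all $z_a$ and $C_a$.
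3. Draw $e'$ with independent Bernoulli entries of means $(\eta_j-\eta)/(1-2\eta)$.
4. Simulate the snapshot from (16), using $y+H''x''+e'$ in place of $Hx+e$.
5. Run $\mathcal A$ and accept if it outputs $s_{a^*}$.

The distinguisher has size $B^{O(1)}=2^{O(\log^8N)}$. If $y$ is an LPN sample, then adding $e'$ raises the noise rate in coordinate $j$ to $\eta_j$. The acceptance probability is then within $o(1)$ of the success probability of $\mathcal A$ on large cascades.

If $y$ is uniform, then $y+H''x''+e'$ is uniform and independent of $x''$. The bits $z_a+x_a$ are then also uniform and carry no information. The input of $\mathcal A$ depends on $a^*$ only through $(C_a)$. Given $(r_v)$, this is a vector of independent Binomial$(r_{z_a},1/2)$ variables with 1 added in coordinate $a^*$.

Adding 1 to a Binomial$(r,1/2)$ variable changes its distribution by $O((1+r)^{-1/2})$ in total variation. Also, a binomial variable $r$ satisfies $\mathbb E[1/(1+r)]\le1/\mathbb Er$. The acceptance probability is therefore at most

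$$1/q+O(\Lambda_0^{-1/2})+o(1). \tag{17}$$

By Assumption 1, the two acceptance probabilities differ by $o(1)$. Hence (17) also bounds the success probability of $\mathcal A$ on large cascades.

Take $q=\lceil3/\delta\rceil$. Choose $\Lambda_0$ so that the second term of (17) is at most $\delta/3$, and then choose $k_0$ so that the first term of (15) is at most $\delta/2$. This proves parts 2 and 3 of Theorem 2. □
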